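\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\lo}{\underline{\mu}}
\newcommand{\up}{\overline{\mu}}
\newcommand{\PBS}{\mathrm{PBS}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{Fixed Budget Ranking and Selection with Only Finite Variances: Minimax Rates and the Price of Good Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
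We study fixed budget Ranking and Selection among $K$ independent designs whose sample distributions are known only to have positive, finite variances. Given a tolerance $\theta>0$, a selection is bad if another design's mean exceeds the selected one by more than $\theta$ times the sum of their standard deviations. For fixed $K$ and $\theta$, write the best worst-case large deviations rate of a bad selection as $\log(1+\theta^2)/D$. First, with no assumption on the means, we prove that
\[
K+\sqrt{K-1}\le D\le K+O_\theta(\sqrt K\log^2K).
\]
The upper bound comes from a halving algorithm with a finite-sample guarantee. Next, we show that static algorithms have $D=2K$ and variance-driven algorithms have $D\ge 2K-1$, so sequential sampling doubles the rate as $K\to\infty$. Finally, when the best design is separated from all others by the tolerance, we show that $D=K+1$ exactly, among algorithms whose probability of a bad selection vanishes on every instance. Guaranteeing a good selection therefore costs strictly more than an indifference zone guarantee for every $K\ge3$, and the excess in $D$ is $K^{1/2+o(1)}$.
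\end{abstract}

\section{Introduction}
Simulation is often the only practical way to compare complex stochastic systems, and Ranking and Selection (R\&S) asks how simulation runs should be spent to find the best of $K$ candidate designs. In the fixed budget formulation, the number of runs $T$ is given and a wrong choice should be made as unlikely as possible. The Optimal Computing Budget Allocation (OCBA) algorithm \cite{chen} is derived for normal samples, and the optimal static allocation of \cite{gj04} needs known light-tailed distributions. Simulation output seldom comes with either assurance.

Our starting point is the work of Wu and Zhou \cite{wz}. They showed that, even for normal samples, OCBA with a constant initial sample size can ``freeze'' a design whose first samples look nearly constant, so that the probability of false selection (PFS) decays no faster than polynomially. An initial sample size proportional to $T$ restores an exponential rate. For two designs, they also showed that variance-driven algorithms cannot beat the optimal static allocation, and that equal allocation (EA) is within a factor of two of it. They asked for tighter bounds, for a tractable measure of general performance, and whether sequential algorithms can do better when $K\ge3$.

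Later work has mostly kept parametric models. Li and Wan \cite{lw} proved that, with unknown normal variances, every consistent algorithm tracking the optimal static fractions has large deviations (LD) rate zero, and that a uniform pilot phase repairs this. With a common normal variance, elimination dominates EA for $K\ge3$ \cite{iqw}, but no algorithm matches the optimal static rate on all instances \cite{degenne,goldberger}. Minimax rates have been described through games \cite{kth}. For bounded samples with unknown variances, there are guarantees up to logarithmic factors \cite{bala}. Without such restrictions the known results are largely negative \cite{gj15,knj}.

For a single distribution, a finite variance is known to suffice if the estimator is tuned to the required accuracy \cite{catoni,dllo,lv}. The closest result to ours is that of Degenne and Mathieu \cite{dm}, who showed that the optimal rate for estimating one mean to within $\theta$ standard deviations is $\frac12\log(1+\theta^2)$. Applying their estimator to each design under EA gives the rate $\log(1+\theta^2)/(2K)$. To our knowledge, no better distribution-free guarantee for R\&S was known. The closest result on the selection side is \cite{hks}, which finds the leading constant for many bounded designs and an absolute tolerance, with a lower bound for elimination algorithms.

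This paper studies the best rate that any algorithm can guarantee under finite variances alone. We treat both standard guarantees of R\&S (see \cite{eh}): selecting a \emph{good} design on every instance, and selecting the best design when it is separated from the rest by an \emph{indifference zone} (IZ). Write the optimal worst-case rate as $\log(1+\theta^2)/D$, where the tolerance $\theta$ is an input to the algorithm and $K,\theta$ are fixed as $T\to\infty$. Our contributions are as follows.
\begin{enumerate}
\item For good selection, $D=K+K^{1/2+o(1)}$ as $K\to\infty$. This gives the leading constant, and the second-order term up to a factor $O_\theta(\log^2K)$.
\item Under an IZ, $D=K+1$ for every $K$ and $\theta$, among algorithms whose probability of a bad selection vanishes on every instance. An algorithm with this rate must give about $T/(K+1)$ runs to every design that it rejects, and ours uses that initial sample size.
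\item Under either guarantee, static algorithms have $D=2K$ and variance-driven algorithms have $D\ge2K-1$. For large $K$, almost all of the gain from sequential sampling comes from comparing the designs' locations.
\end{enumerate}

Section \ref{sec2} sets up the problem and states the main theorem. Section \ref{sec3} proves the limits that algorithms must obey. Section \ref{sec4} constructs and analyzes algorithms that approach them, and Section \ref{sec5} concludes. The technical lemmas are proved in the appendix.

\section{Problem Formulation}\label{sec2}
An instance is a list $P=(P_1,\dots,P_K)$ of distributions on $\R$, where $K\ge2$. The $r$th sample of design $i$ is $X_{ir}$, and larger means are better. Given a budget $T$, an algorithm takes at most $T$ samples, choosing each design from the past samples and independent randomization. It then outputs a design $\hat b$. We write $N_i$ for the number of samples taken from design $i$.

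\begin{assumption}\label{ass}
The samples are independent, and $X_{ir}$ has distribution $P_i$ with mean $\mu_i$ and standard deviation $0<\sigma_i<\infty$.
\end{assumption}

Let $\cP$ be the set of all such instances. Fix a tolerance $\theta>0$, known to the algorithm, and put
\[
\gamma:=\sqrt{1+\theta^2},\qquad \ell:=\log(1+\theta^2).
\]
For a distribution $\nu$ with mean $\mu(\nu)$ and standard deviation $\sigma(\nu)<\infty$, let
\[
\lo(\nu):=\mu(\nu)-\theta\sigma(\nu),\qquad \up(\nu):=\mu(\nu)+\theta\sigma(\nu),
\]
and write $\lo_i,\up_i$ when $\nu=P_i$. Design $j$ is \emph{inferior} to design $i$ if $\up_j<\lo_i$, that is, if $\mu_i-\mu_j>\theta(\sigma_i+\sigma_j)$. This is the usual scale of difficulty: for two normal designs, the optimal static LD rate is $(\mu_i-\mu_j)^2/[2(\sigma_i+\sigma_j)^2]$ (see \cite{wz}). The probability of bad selection is
\[
\PBS(T,P):=\Prob\{\hat b\text{ is inferior to some design}\}.
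\]
The IZ class $\cP_\theta\subset\cP$ consists of the instances with a design $b$ to which all others are inferior. On $\cP_\theta$ the PBS equals the PFS.

We measure an algorithm on a class $\cC\in\{\cP,\cP_\theta\}$ by its worst-case LD rate
\begin{equation}\label{eq:rate}
R(\cC):=\liminf_{T\to\infty}-\frac1T\log\sup_{P\in\cC}\PBS(T,P).
\end{equation}
For a family of algorithms, the \emph{budget factor} is $D(\cC):=\ell/\sup R(\cC)$, with the supremum taken over the family. Thus about $D\log(1/\alpha)/\ell$ runs are needed to reach a small worst-case error probability $\alpha$.

\begin{definition}
An algorithm is
\begin{enumerate}
\item[(i)] \emph{static} if its sampling decisions do not depend on the samples;
\item[(ii)] \emph{location-blind} if its sampling decisions do not change when a constant is added to all samples of one design;
\item[(iii)] \emph{sound} if $\PBS(T,P)\to0$ for every $P\in\cP$.
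\end{enumerate}
\end{definition}

The final selection rule is unrestricted in (i) and (ii). Location-blind algorithms include the static ones and the variance-driven ones of \cite{wz}, which sample according to the history of sample variances. Soundness is mild. It holds, for example, if every $N_i\to\infty$ in probability and the largest sample mean is selected.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold, and fix $K\ge2$ and $\theta>0$.
\begin{enumerate}
\item[(i)] Over all algorithms, with a constant $C_\theta$ depending only on $\theta$,
\[
K+\sqrt{K-1}\;\le\;D(\cP)\;\le\;\min\big\{2K,\;K+C_\theta\sqrt K\log^2K\big\}.
\]
\item[(ii)] Over sound algorithms, $D(\cP_\theta)=K+1$. Over all algorithms, $K\le D(\cP_\theta)\le K+1$, and $D(\cP)=D(\cP_\theta)=3$ when $K=2$.
\item[(iii)] For either class $\cC$, we have $D(\cC)=2K$ over static algorithms, and $2K-1\le D(\cC)\le2K$ over location-blind algorithms.
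\end{enumerate}
\end{theorem}

For $K\ge3$ we have $K+\sqrt{K-1}>K+1$. Hence no algorithm can extend the optimal IZ rate to a good selection guarantee.

\section{Analyzing the Limits of Fixed Budget Algorithms}\label{sec3}
The freezing scenario of \cite{wz} hides the best design behind a misleading initial sample. Under Assumption \ref{ass} a similar scenario is available on every instance, because any design may have a rare and very large output that has not yet appeared. We combine this with a second kind of perturbation, applied to designs that fluctuate on widely separated scales.

\subsection{Four Perturbations}
The first lemma is a standard change of measure (compare \cite{kcg}). The second supplies extremal two-point distributions of the kind used in \cite{nishiyama,dm}. We write $\KL$ for the Kullback--Leibler divergence.

\begin{lemma}\label{lem:com}
Let $Q'$ be obtained from an instance $Q$ by replacing $Q_k$ with $\nu$. Suppose that $Q_k\ll\nu$ and that $\log(dQ_k/d\nu)$ has finite variance $W$ under $Q_k$. If $E\subseteq\{N_k\le n\}$ is an event determined by the run of the algorithm and $Q(E)\ge c>0$, then
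\[
Q'(E)\ge c\exp\big(-n\KL(Q_k,\nu)-\sqrt{nW/c}\big).
\]
\end{lemma}

\begin{lemma}\label{lem:two}
Let $\theta'>0$, $\ell':=\log(1+\theta'^2)$ and $p\in(0,1)$. There are distributions $\lambda,\lambda^+,\lambda^-$ with a common two-point support such that $\mu(\lambda)=0$, $\mu(\lambda^\pm)=\pm\theta'\sigma(\lambda^\pm)$, and
\[
\KL(\lambda,\lambda^-)=p\ell',\qquad \KL(\lambda,\lambda^+)=(1-p)\ell'.
\]
\end{lemma}

Fix $\theta'>\theta$ and $p$, and choose $\epsilon\in(0,1)$ with
$\epsilon\theta\sigma(\lambda)<(\theta'-\theta)\min\{\sigma(\lambda^+),\sigma(\lambda^-)\}$.
In the \emph{nested instance}, a sample of design $k$ is distributed as $\epsilon^kZ$ with $Z\sim\lambda$. We use four moves on a design $k$. The \emph{cost} of a move is the divergence $\KL(Q_k,\nu)$ in Lemma \ref{lem:com}.
\begin{enumerate}
\item \emph{Raise $k$}: use $Z\sim\lambda^+$ for design $k$. The cost is $(1-p)\ell'$, and every $j>k$ becomes inferior to $k$.
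\item \emph{Lower $k$}: use $Z\sim\lambda^-$ for design $k$. The cost is $p\ell'$, and $k$ becomes inferior to every $j>k$.
\item \emph{Jump $k$ up}: replace $Q_k$ by $qQ_k+(1-q)\delta_y$, where $q=e^{-\ell'}$ and $y$ is large and not an atom of $Q_k$. The cost is $\ell'$, with $W=0$. As $y\to\infty$ we have $\sigma_k\to\infty$ and $\mu_k/\sigma_k\to\theta'$, so $\lo_k\to\infty$. For $y$ large enough, all other designs become inferior to $k$.
\item \emph{Jump $k$ down}: do the same with $y\to-\infty$. The cost is $\ell'$, and $k$ becomes inferior to all other designs.
\end{enumerate}
The two jumps apply to any instance. To \emph{sink} a design means to subtract a large constant from all its samples, so that it is inferior to every design not sunk, even after that design is raised or lowered.

\subsection{Convergence Analysis}
\begin{theorem}\label{thm:lower}
We have $\limsup_{T\to\infty}-\frac1T\log\sup_{P\in\cC}\PBS(T,P)\le\ell/D$ in each of the following cases.
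\begin{enumerate}
\item[(i)] $\cC=\cP$ and $D=K+\sqrt{K-1}$, for every algorithm.
\item[(ii)] $\cC=\cP_\theta$ and $D=K+1$, if the algorithm is sound or $K=2$. For every algorithm, the bound holds with $D=K$.
\item[(iii)] $\cC=\cP_\theta$, with $D=2K-1$ for location-blind algorithms and $D=2K$ for static algorithms.
\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to prove the bound $\ell'/D$ and let $\theta'\downarrow\theta$. Call $\ell'/\text{cost}$ the \emph{weight} of a move.

Parts (i) and (ii) follow one scheme. Take an instance $Q$ and a set $\mathcal J$ of designs with $Q(\hat b\in\mathcal J)\ge1/2$ for all large $T$. Suppose that each $j\in\mathcal J$ has a list of moves, at most one per design, with total weight at least $D$. Suppose also that each listed move, applied alone, gives an instance in $\cC$ on which $j$ is a bad selection.

Since $\sum_kN_k\le T$, on $\{\hat b=j\}$ some listed move, of weight $c$ and on design $k$, has $N_k\le cT/D$. Hence one of at most $K^2$ events of the form $\{\hat b=j,\ N_k\le cT/D\}$ has $Q$-probability at least $1/(2K^2)$. Lemma \ref{lem:com}, applied to the corresponding move, gives
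\begin{equation}\label{eq:low}
\sup_{P\in\cC}\PBS(T,P)\ge\exp\big(-T\ell'/D-O(\sqrt T)\big).
\end{equation}

(i) Let $s=\sqrt{K-1}$ and $p=1/(1+s)$. Take $Q$ to be the nested instance and $\mathcal J$ to contain all designs. For $j<K$, list lowering $j$ and jumping up each $k\ne j$. The total weight is $1/p+K-1=K+s$. For $j=K$, list raising each $k<K$ and jumping $K$ down. The total weight is $(K-1)/(1-p)+1=K+s$.

(ii) Let $p=1/2$, and let $Q$ be the nested instance with all designs $k\ge3$ sunk. If the algorithm is sound or $K=2$, we may take $\mathcal J=\{1,2\}$. For $j=1$, list lowering $1$ and jumping up each $k\ge2$. For $j=2$, list raising $1$, jumping $2$ down, and jumping up each $k\ge3$. Every resulting instance is in $\cP_\theta$, and both totals are $K+1$. For an arbitrary algorithm, add each $j\ge3$ to $\mathcal J$, and list raising $1$ and jumping up each $k\notin\{1,j\}$. This total is $K$.

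(iii) Let $p=1/2$ and $D=2K-1$, and run a location-blind algorithm on the nested instance. One of the $K$ events
\[
E_k:=\{N_k\le2T/D\}\quad(k<K),\qquad E_K:=\{N_K\le T/D\}
\]
has probability at least $1/K$. This probability is unchanged when designs are sunk.

If the event is $E_k$ with $k<K$, sink all designs except $k$ and $K$. One of $E_k\cap\{\hat b\ne k\}$ and $E_k\cap\{\hat b=k\}$ has probability at least $1/(2K)$. Raise $k$ in the first case and lower $k$ in the second. If the event is $E_K$, sink all designs except $1$ and $K$. Jump $K$ up on $\{\hat b\ne K\}$ and down on $\{\hat b=K\}$. In every case the new instance is in $\cP_\theta$ and the selection is false, so Lemma \ref{lem:com} gives (\ref{eq:low}).

For a static algorithm, some design $k$ has $\Prob\{N_k\le T/K\}\ge1/K$ on every instance. Relabel so that $k=1$, sink the designs other than $1$ and $2$, and raise or lower design $1$ as above. The cost is $\ell'/2$, which gives (\ref{eq:low}) with $D=2K$.
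\end{proof}

Part (i) shows why good selection is harder. Among many nearly tied designs, the algorithm must either certify one design at length or spend a little more on excluding each of the others. Balancing these two expenses produces the square root.

\subsection{The Necessary Initial Sample Size}
\begin{corollary}\label{cor}
Suppose that $R(\cP_\theta)\ge r>0$, and let $\alpha<r/\ell$. Then on every instance $P\in\cP$, and for every design $k$, we have $\Prob\{\hat b\ne k,\ N_k\le\alpha T\}\to0$ exponentially fast.
\end{corollary}
\begin{proof}
Choose $\theta'>\theta$ with $\alpha\ell'<r$, and jump $k$ up. By Lemma \ref{lem:com} with $W=0$, the probability is at most $e^{\alpha T\ell'}\sup_{P'\in\cP_\theta}\PBS(T,P')$.
\end{proof}

Thus an algorithm with rate $\ell/(K+1)$ gives about $T/(K+1)$ runs or more to every rejected design, even when the samples are normal and that design is clearly poor.

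\section{Approaching the Limits by Sequential Sampling}\label{sec4}

\subsection{Two Statistics}
We first measure the evidence that a design's samples $x_1,\dots,x_n$ provide against the hypotheses $\lo\ge m$ and $\up\le m$. For an affine function $u$, let
\[
F(u):=\max_{0\le w\le1}\sum_{r=1}^n\log\big(1-w+w\,u(x_r)^2\big).
\]
This is the empirical log-likelihood ratio against $\E u(X)^2\le1$ (see \cite{owen,ht}). Let $\mathcal U(m)$ and $\mathcal V(m)$ be the sets of strictly decreasing and strictly increasing affine functions, respectively, whose value at $m$ is at least $\gamma$. Define
\[
A_n^+(m):=\inf_{u\in\mathcal U(m)}F(u),\qquad A_n^-(m):=\inf_{v\in\mathcal V(m)}F(v).
\]
We write $A^\pm_{k,n}$ when the first $n$ samples of design $k$ are used, with $A^\pm_{k,0}=0$.

\begin{lemma}\label{lem:ev}
\quad
\begin{enumerate}
\item[(i)] $A_n^+$ is nondecreasing and $A_n^-$ is nonincreasing in $m$. Both are nonnegative and upper semicontinuous in $m$ and the samples.
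\item[(ii)] $A_n^+(m)+A_n^-(m)\ge n\ell$ for every $m$ and all sample values.
\item[(iii)] $\E\exp A^+_{k,n}(\lo_k)\le n+1$ and $\E\exp A^-_{k,n}(\up_k)\le n+1$.
\end{enumerate}
\end{lemma}

Part (ii) is a dual form of the Hellinger bound in \cite{nishiyama,dm}. Part (iii) is the usual universal portfolio bound \cite{cover}. The factor $n+1$ can be removed from the resulting tail bound \cite{ming}, but we do not need this.

Good selection needs a second statistic, one that is stable from one sample of a design to the next. Let $\mathcal H$ be the family of all intervals of $\R$ and their complements, and define the metric
\[
d(\nu,\nu'):=\sup_{H\in\mathcal H}\big|\sqrt{\nu(H)}-\sqrt{\nu'(H)}\big|.
\]
For an empirical distribution $\hat P$ and a radius $\eta>0$, define the \emph{index}
\begin{equation}\label{eq:index}
I_\eta(\hat P):=\inf\big\{\up(\nu):\ \sigma(\nu)<\infty,\ d(\hat P,\nu)\le\eta\big\}.
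\end{equation}
This is a minimum distance construction in the spirit of \cite{dl}. Moving the mass of $\nu$ in each gap of the sample to its conditional mean increases neither $\up(\nu)$ nor $d(\hat P,\nu)$. Hence (\ref{eq:index}) is a finite-dimensional semialgebraic problem, and the index is a Borel function of the samples.

\begin{lemma}\label{lem:conc}
If $\hat P$ is the empirical distribution of $n$ samples from $P_k$, then for $\delta>0$,
\[
\Prob\{d(\hat P,P_k)>\delta\}\le30(n+1)^2e^{-n\delta^2/2}.
\]
\end{lemma}

\begin{lemma}\label{lem:key}
Let $0<\eta\le1/2$ and $\kappa(\eta):=\eta^2\big(7+2\ell+8\log(1/\eta)\big)$. Let $\hat P$ be the empirical distribution of $x_1,\dots,x_n$. If $I_\eta(\hat P)<m$, then $A_n^+(m)\ge n(\ell-\kappa(\eta))$. Consequently, for $n$ samples from $P_k$ and any $0<\eta'\le\eta$,
\begin{equation}\label{eq:key}
\Prob\{I_{\eta'}(\hat P)<\lo_k\}\le(n+1)e^{-n(\ell-\kappa(\eta))}.
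\end{equation}
\end{lemma}

Lemma \ref{lem:key} is the main estimate of the paper. For small $\eta$, the index stays above $\lo_k$ at almost the full rate $\ell$, which is twice the best rate of a two-sided estimator. In exchange, Lemma \ref{lem:conc} keeps it below $\up_k$ only at a rate of order $\eta^2$. This trade is favorable because the first property is needed for every rejected design, while the second is needed only for the selected one.

\subsection{Algorithms Overview}
Our benchmark is \emph{robust EA}, which is essentially the estimator of \cite{dm} applied to each design. It takes $N=\lfloor T/K\rfloor$ samples per design and selects the largest value of
\[
c_k:=\sup\{m:A^+_{k,N}(m)<N\ell/2\}.
\]

Algorithm \ref{alg:half} is for good selection. Its first round spends nearly the whole budget and keeps $M$ finalists. Later rounds halve the finalists and shrink the radius of the index. Halving goes back to \cite{emm,kks}, aggressive first elimination is used in \cite{hks}, and doubling samples against a slowly relaxed threshold appears in \cite{gm,gs}.

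\begin{algorithm}[htb]
\caption{Robust halving}\label{alg:half}
\begin{algorithmic}[1]
\State {\bf Input:} $\theta$, $T$, and an integer $J\ge1$ with $M:=2^J\le K$.
\State {\bf Initialization:} $\delta\gets4\sqrt{\ell/M}$, $\eta\gets(2J+1)\delta$, $N_0\gets\lfloor T/(K+JM)\rfloor$.
\State {\bf Round 0:} Take $N_0$ samples of each design $k$, with empirical distribution $\hat P_k^0$. Let $S_0$ be the $M$ designs with the largest $I_k^0:=I_\eta(\hat P^0_k)$.
\For{$i=1,\dots,J$}
\State Take $2^{i-1}N_0$ fresh samples of each $k\in S_{i-1}$, with empirical distribution $\hat P_k^i$.
\State Let $S_i$ be the half of $S_{i-1}$ with the largest $I_k^i:=I_{\eta-2i\delta}(\hat P_k^i)$.
\EndFor
\State {\bf Output:} the only design in $S_J$.
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:opt} is for the IZ class. It samples by an upper confidence bound, as in \cite{abm}, and uses the running maxima
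\[
B^\pm_{k,n}(m):=\max_{0\le r\le n}A^\pm_{k,r}(m).
\]
These inherit parts (i) and (ii) of Lemma \ref{lem:ev} and are nondecreasing in $n$. We omit $n$ when it is the current number of samples. Ties are broken by design label in all three algorithms, and $\sup\emptyset=-\infty$.

\begin{algorithm}[htb]
\caption{Optimistic sampling}\label{alg:opt}
\begin{algorithmic}[1]
\State {\bf Input:} $\theta$ and $T\ge K+1$.
\State {\bf Phase I:} Take $N_0=\lfloor T/(K+1)\rfloor$ samples of each design. $L\gets(N_0-1)\ell-2\log(T+1)$.
\State {\bf Phase II:} Repeat $N_0$ times: sample a design with the largest $U_k:=\sup\{m:B_k^+(m)<L\}$.
\State Call $j$ \emph{plausible} if $B_j^+(m)+\sum_{k\ne j}B_k^-(m)<L$ for some $m\in\R$.
\State {\bf Output:} a plausible design if there is one; otherwise the design with the largest Phase I sample mean.
\end{algorithmic}
\end{algorithm}

\subsection{LD Rate Analysis}

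\subsubsection{Analysis of Robust EA}
If $c_k<\lo_k$, then $A^+_{k,N}(\lo_k)\ge N\ell/2$. If $c_k>\up_k$, then $A^+_{k,N}(\up_k)<N\ell/2$, so $A^-_{k,N}(\up_k)>N\ell/2$ by Lemma \ref{lem:ev}(ii). The selection is good when every $c_k$ lies in $[\lo_k,\up_k]$. Lemma \ref{lem:ev}(iii) and Markov's inequality therefore give
\begin{equation}\label{eq:EA}
\sup_{P\in\cP}\PBS(T,P)\le2K(N+1)e^{-N\ell/2}.
\end{equation}

\subsubsection{Analysis of Robust Halving}
\begin{theorem}\label{thm:half}
Suppose that $\eta\le1/2$ and $N_0\ge1$ in Algorithm \ref{alg:half}. Then the algorithm uses at most $T$ samples, and
\[
\sup_{P\in\cP}\PBS(T,P)\le4K\big(60(T+1)^2\big)^K\exp\big(-N_0(\ell-\kappa(\eta))\big).
\]
\end{theorem}

\begin{proof}
Round 0 uses $KN_0$ samples and each later round uses $MN_0$, so the budget is respected. We may assume $\kappa(\eta)\le\ell$, since otherwise the bound is trivial. Say that a design sampled in round $i$ is \emph{accurate} in that round if $d(\hat P_k^i,P_k)\le\delta$. Define two events:
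\begin{align*}
G_1&:=\{\text{in each round $i=0,\dots,J$, fewer than $|S_i|/4$ sampled designs are inaccurate}\},\\
G_2&:=\{\text{every index computed by the algorithm satisfies }I_k^i\ge\lo_k\}.
\end{align*}

We first show that the selection is good on $G_1\cap G_2$. Let $m_i:=\min_{k\in S_i}I_k^i$ be the cutoff in round $i$. Suppose that $k\in S_{i-1}$ is accurate in rounds $i-1$ and $i$. Then $d(\hat P_k^{i-1},\hat P_k^i)\le2\delta$. The radius drops by $2\delta$ between these rounds, so the ball defining $I_k^i$ lies inside the ball defining $I_k^{i-1}$. Hence
\[
I_k^i\ge I_k^{i-1}\ge m_{i-1}.
\]
On $G_1$, fewer than $|S_{i-1}|/4+|S_{i-1}|/8$ designs in $S_{i-1}$ are inaccurate in one of the two rounds. So more than half of $S_{i-1}$ have $I_k^i\ge m_{i-1}$, which implies $m_i\ge m_{i-1}$.

Since $|S_J|=1$, the output $\hat b$ is accurate in round $J$. The radius in that round is $\delta$, so $P_{\hat b}$ is feasible in (\ref{eq:index}) and $m_J\le\up_{\hat b}$. If design $k$ is discarded in round $i$, then on $G_2$,
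\[
\lo_k\le I_k^i\le m_i\le m_J\le\up_{\hat b}.
\]
Thus $\hat b$ is inferior to no design.

It remains to bound the probabilities. At most $K+2M\le3K$ indices are computed, each from between $N_0$ and $T$ fresh samples. By (\ref{eq:key}),
\[
\Prob(G_2^c)\le3K(T+1)e^{-N_0(\ell-\kappa(\eta))}.
\]
Let $n_i$ be the number of samples per design in round $i$, and let $t_i:=\lceil|S_i|/4\rceil$. Then $t_in_i\ge MN_0/8$ for every $i$. Given the earlier rounds, the designs sampled in round $i$ are accurate or not independently of one another. By Lemma \ref{lem:conc} and a union bound over sets of $t_i$ designs, the condition in $G_1$ fails in round $i$ with probability at most
\[
2^K\big(30(T+1)^2\big)^Ke^{-MN_0\delta^2/16}=\big(60(T+1)^2\big)^Ke^{-N_0\ell}.
\]
There are $J+1\le K$ rounds, and adding the bounds proves the theorem.
\end{proof}

\subsubsection{Analysis of Optimistic Sampling}
\begin{theorem}\label{thm:opt}
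Algorithm \ref{alg:opt} is sound, and
\[
\sup_{P\in\cP_\theta}\PBS(T,P)\le(T+1)^{2K+2}\,(1+\theta^2)^{2-T/(K+1)}.
\]
\end{theorem}

\begin{proof}
We first show that, whatever the samples, at most one design is plausible. Suppose that two designs $i\ne j$ are plausible with thresholds $m'$ and $m$, labeled so that $m'\le m$. Since $B_j^+(m)<L$ at the end, monotonicity in $n$ and upper semicontinuity give $U_j>m$ throughout Phase II.

Let $k\ne j$ be sampled in Phase II. Just before its last sample, $U_k\ge U_j>m$, so $B^+_{k,N_k-1}(m)<L$. Lemma \ref{lem:ev}(ii) gives $(N_k-1)\ell<L+B_k^-(m)$. As $L+\ell\le N_0\ell$, we obtain
\begin{equation}\label{eq:k}
N_k\ell\le N_0\ell+B_k^-(m)\qquad(k\ne j).
\end{equation}
This also holds if $k$ is not sampled in Phase II. For design $j$, the plausibility of $i$ gives $B_j^-(m)\le B_j^-(m')<L$, and so
\begin{equation}\label{eq:j}
N_j\ell\le B_j^+(m)+B_j^-(m)<B_j^+(m)+L.
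\end{equation}
Adding (\ref{eq:k}) and (\ref{eq:j}) and using the plausibility of $j$ yields
\[
(K+1)N_0\ell<(K-1)N_0\ell+2L.
\]
This contradicts $L<N_0\ell$.

Now let $P\in\cP_\theta$ have best design $b$. Put $Z_b:=B^+_{b,T}(\lo_b)$ and $Z_k:=B^-_{k,T}(\up_k)$ for $k\ne b$. These are computed from the first $T$ potential samples of each design, so they are independent. By Lemma \ref{lem:ev}(iii),
\[
\E e^{Z_k}\le\sum_{n=0}^T(n+1)\le(T+1)^2.
\]
If $\sum_kZ_k<L$, then $b$ is plausible with $m=\lo_b$, and hence is selected. The PFS is therefore at most $(T+1)^{2K}e^{-L}$. The stated bound follows from $N_0-1\ge T/(K+1)-2$.

For soundness, take any $P\in\cP$. By Lemma \ref{lem:ev}(iii) and Chebyshev's inequality, the following hold for all $k$ with probability at least $1-2K/(T+1)-K/(N_0\theta^2)$:
\begin{enumerate}
\item[(a)] $A^+_{k,N_0}(\lo_k)$ and $A^-_{k,N_0}(\up_k)$ are at most $2\log(T+1)$;
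\item[(b)] the Phase I sample mean of design $k$ lies in $[\lo_k,\up_k]$.
\end{enumerate}
Let $j$ be inferior to $i$. By (b), $j$ does not have the largest Phase I mean. By (a) and Lemma \ref{lem:ev}(ii), $B_j^+(m)\ge L$ for $m\ge\up_j$, and $B_i^-(m)\ge L$ for $m\le\lo_i$. These two ranges cover $\R$, so $j$ is not plausible either.
\end{proof}

The counting step resembles the analysis of searching with lies. For $K=2$, the step from $1/4$ for static sampling to $1/3$ for sequential sampling parallels Berlekamp's result on error correction with feedback \cite{berlekamp}.

\subsubsection{Proof of Theorem \ref{thm:main}}
All lower bounds on $D$ follow from Theorem \ref{thm:lower} and $\cP_\theta\subset\cP$. Robust EA is static, so (\ref{eq:EA}) gives the upper bounds $2K$. Theorem \ref{thm:opt} gives the upper bounds in (ii). For $K=2$ it also bounds $D(\cP)$, because no design is inferior on an instance outside $\cP_\theta$.

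For the remaining bound in (i), let $M=2^J$ be the smallest power of two that is at least $\sqrt K\log K$. Then $J=O(\log K)$ and $\eta^2=16\ell(2J+1)^2/M$. Since $\log(1/\eta)\le\frac12\log(M/\ell)$, we have
\[
\frac{\kappa(\eta)}{\ell}=O_\theta\Big(\frac{J^3}{M}\Big)=O_\theta\Big(\frac{\log^2K}{\sqrt K}\Big).
\]
For all $K$ above some $K_0(\theta)$, it follows that $M\le K$, $\eta\le1/2$ and $\kappa(\eta)\le\ell/2$. Theorem \ref{thm:half} then gives
\[
D(\cP)\le\frac{K+JM}{1-\kappa(\eta)/\ell}=K+O_\theta(\sqrt K\log^2K).
\]
For $K\le K_0(\theta)$, use $D(\cP)\le2K$ and enlarge $C_\theta$. \qed

\section{Conclusion and Future Work}\label{sec5}
We have analyzed fixed budget R\&S under finite variances alone, with a known tolerance measured in standard deviations. Static and variance-driven algorithms have a budget factor of about $2K$. The factor is exactly $K+1$ for sound algorithms under an indifference zone, and it is $K+K^{1/2+o(1)}$ when a good selection must be guaranteed on every instance.

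Several questions remain open.
\begin{enumerate}
\item {\bf The second-order term.} Our bounds on $D(\cP)-K$ differ by a factor $O_\theta(\log^2K)$. We do not know $D(\cP)$ exactly for any $K\ge3$.
\item {\bf Unsound algorithms.} For $K\ge3$, we do not know whether an algorithm that makes bad selections outside the IZ class can have $D(\cP_\theta)<K+1$.
\item {\bf Practical versions.} Our rates let $T\to\infty$ first, and the finite-sample bounds have polynomial factors of degree $O(K)$. With the present constants, the bound for robust halving improves on robust EA only for very large $K$. We have not studied the cost of computing the statistics or tested the algorithms numerically.
\end{enumerate}

\appendix
\section{Proofs for the Limits}

\begin{proof}[Proof of Lemma \ref{lem:com}]
Since $E\subseteq\{N_k\le n\}$, the event $E$ depends on design $k$ only through its first $\lfloor n\rfloor$ samples. Let $S$ be the sum of $\log(dQ_k/d\nu)$ over these samples. By Jensen's inequality,
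\[
Q'(E)\ge\E_Q[e^{-S}\mathbf 1_E]\ge Q(E)\exp\big(-\E_Q[S\mid E]\big).
\]
By the Cauchy--Schwarz inequality, $\E_Q[S\mid E]\le\E_QS+\sqrt{\mathrm{Var}_Q(S)/Q(E)}$. This is at most $n\KL(Q_k,\nu)+\sqrt{nW/c}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:two}]
Write $\theta'=\tan\omega$ with $\omega\in(0,\pi/2)$. For $\phi_-\in(0,\pi/2-\omega)$, put $\phi_+=\phi_-+\omega$. Let $\lambda^\pm$ be Bernoulli with mean $\sin^2\phi_\pm$, and let $\lambda$ be Bernoulli with mean
\[
m:=\frac{\sin\phi_+\sin\phi_-}{\cos\omega},\qquad\text{so that}\qquad 1-m=\frac{\cos\phi_+\cos\phi_-}{\cos\omega}.
\]
Then
\[
\mu(\lambda^\pm)\mp\theta'\sigma(\lambda^\pm)=\frac{\sin\phi_\pm\sin(\phi_\pm\mp\omega)}{\cos\omega}=m.
\]
Moreover $\lambda=\sqrt{\lambda^+\lambda^-}/\cos\omega$ at both support points, so
\[
\KL(\lambda,\lambda^+)+\KL(\lambda,\lambda^-)=-2\log\cos\omega=\ell'.
\]
Both divergences are continuous in $\phi_-$. As $\phi_-\to0$ we have $m=\Theta(\phi_-)$, and so $\KL(\lambda,\lambda^-)\to0$. By symmetry, $\KL(\lambda,\lambda^+)\to0$ as $\phi_+\to\pi/2$. Hence some $\phi_-$ gives $\KL(\lambda,\lambda^-)=p\ell'$. Finally, shift all three distributions by $-m$.
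\end{proof}

\section{Proofs for the Two Statistics}

\begin{proof}[Proof of Lemma \ref{lem:ev}]
(i) Taking $w=0$ shows that $F\ge0$. As $m$ increases, $\mathcal U(m)$ shrinks and $\mathcal V(m)$ grows, which gives the monotonicity. Write $u(x)=a-\beta(x-m)$ with $a\ge\gamma$ and $\beta>0$. Then $A_n^+$ is an infimum over $(a,\beta)$ of continuous functions of $m$ and the samples, so it is upper semicontinuous. The same argument applies to $A_n^-$.

(ii) Let $u\in\mathcal U(m)$ and $v\in\mathcal V(m)$ have slopes $-\beta$ and $\beta'$, and put $w=\beta'/(\beta+\beta')$. The function $wu+(1-w)v$ is constant, and its value at $m$ is at least $\gamma$. Define
\[
f:=1-w+wu^2,\qquad g:=w+(1-w)v^2.
\]
By the Cauchy--Schwarz inequality, at every point of $\R$,
\begin{equation}\label{eq:fg}
fg\ge\big(w|u|+(1-w)|v|\big)^2\ge\gamma^2.
\end{equation}
Taking logarithms and summing over the samples gives $F(u)+F(v)\ge n\ell$.

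(iii) The function $u(x)=\big(1-\theta(x-\mu_k)/\sigma_k\big)/\gamma$ satisfies $u(\lo_k)=\gamma$ and $\E u(X_{kr})^2=1$. For $0\le s\le n$, let $Y_s$ be the average, over all $s$-element subsets of the samples, of the product of the values $u(X_{kr})^2$. Then $\E Y_s=1$, and for every $w\in[0,1]$,
\[
\prod_{r=1}^n\big(1-w+wu(X_{kr})^2\big)=\sum_{s=0}^n\binom ns w^s(1-w)^{n-s}Y_s\le\sum_{s=0}^nY_s.
\]
Hence $\E\exp A^+_{k,n}(\lo_k)\le\E e^{F(u)}\le n+1$. For $A^-$, use $v(x)=\big(1+\theta(x-\mu_k)/\sigma_k\big)/\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:conc}]
Write the samples as a nondecreasing function of independent uniform variables on $(0,1)$. Preimages of intervals are intervals, so it suffices to treat the uniform distribution.

The grid intervals $(i/n,j/n]$ and their complements form at most $2(n+1)^2$ sets. The divergence between Bernoulli distributions with means $a$ and $a'$ is at least $(\sqrt a-\sqrt{a'})^2$. By Chernoff's bound, each grid set $H$ therefore satisfies
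\[
\Prob\big\{\big|\sqrt{\hat P(H)}-\sqrt{P_k(H)}\big|>s\big\}\le2e^{-ns^2}.
\]
Apart from the grid points, which the samples avoid almost surely, every $H\in\mathcal H$ lies between two grid sets whose probabilities are within $2/n$ of its own. So $d(\hat P,P_k)$ exceeds the maximum over grid sets by at most $\sqrt{2/n}$. Take $s=\max\{\delta-\sqrt{2/n},0\}$, which satisfies $s^2\ge\delta^2/2-2/n$, and use $4e^2<30$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
Since $I_\eta(\hat P)<m$, there is a distribution $\nu$ with $d(\hat P,\nu)\le\eta$ and $\up(\nu)<m$. There is then a function $v\in\mathcal V(m)$ with $\E_\nu v^2\le1$. Indeed, take the function from the proof of Lemma \ref{lem:ev}(iii) if $\sigma(\nu)>0$, and take $v(x)=\gamma(x-\mu(\nu))/(m-\mu(\nu))$ otherwise.

Fix any $u\in\mathcal U(m)$, and let $w,f,g$ be as in (\ref{eq:fg}). Note that $g>0$ and $\E_\nu g\le1$. Put
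\[
\Lambda:=\ell+2\log(1/\eta),\qquad\psi:=\min\{2(\sqrt g-1),\Lambda\}\in[-2,\Lambda].
\]
The weight $(1-\eta^2)w$ in the definition of $F(u)$ produces the factor $\eta^2+(1-\eta^2)f$. By (\ref{eq:fg}), this factor is at least $\max\{\eta^2,(1-\eta^2)\gamma^2/g\}$. Its logarithm is therefore at least $\ell+\log(1-\eta^2)-\min\{\log g,\Lambda\}$. Since $\log g\le2(\sqrt g-1)$, we obtain
\begin{equation}\label{eq:F}
F(u)/n\ge\ell+\log(1-\eta^2)-\E_{\hat P}\psi.
\end{equation}

We now bound $\E_{\hat P}\psi$ independently of $u$. We have $\psi+\psi^2/4\le g-1$, with equality where $\psi$ is not truncated. Put $a_+(t):=\nu(\psi>t)$ and $a_-(t):=\nu(\psi<-t)$. Then
\begin{equation}\label{eq:nu}
\E_\nu\psi\le-\frac14\E_\nu\psi^2=-\int_0^\infty\frac t2\big(a_+(t)+a_-(t)\big)\,dt.
\end{equation}
The function $\psi$ is a nondecreasing function of the convex quadratic $g$, so the sets $\{\psi>t\}$ and $\{\psi<-t\}$ belong to $\mathcal H$. For $H\in\mathcal H$, the bound $d(\hat P,\nu)\le\eta$ gives
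\[
-2\eta\sqrt{\nu(H)}\le\hat P(H)-\nu(H)\le2\eta\sqrt{\nu(H)}+\eta^2.
\]
Integrating over the level $t$,
\[
\E_{\hat P}\psi-\E_\nu\psi\le\eta^2\Lambda+\int_0^\Lambda2\eta\sqrt{a_+(t)}\,dt+\int_0^22\eta\sqrt{a_-(t)}\,dt.
\]
Use $2\eta\sqrt a\le2\eta$ for $t<\eta$, and $2\eta\sqrt a\le ta/2+2\eta^2/t$ for $t\ge\eta$. The terms $ta_\pm(t)/2$ are cancelled by (\ref{eq:nu}), which leaves
\[
\E_{\hat P}\psi\le\eta^2\big(\Lambda+4+2\log(\Lambda/\eta)+2\log(2/\eta)\big).
\]
Insert this in (\ref{eq:F}), and use $-\log(1-\eta^2)\le4\eta^2/3$ and $2\log\Lambda\le\Lambda$. This gives $F(u)/n\ge\ell-\kappa(\eta)$. Taking the infimum over $u$ proves the first claim.

For (\ref{eq:key}), note that $I_\eta\le I_{\eta'}$. Apply the first claim with $m=\lo_k$, and then use Lemma \ref{lem:ev}(iii) and Markov's inequality.
\end{proof}

\end{document}
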